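# A Sharp Step-Size Analysis of Generalization for Langevin Algorithms without Smoothness or Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, Langevin dynamics obeys a generalization bound that depends only on the temperature, the initial loss and the sample size. We determine what remains of this guarantee when the step size is positive. Let $\eta$ be the step size, $\beta$ the inverse temperature, $\lambda$ the weight decay and $G$ a bound on the gradients, and put $\rho=\eta(\beta G^2+\lambda)$. We show that $k$ steps of stochastic gradient Langevin dynamics on an objective $F\ge0$, built from $N$ samples, give a generalization gap of
$$\tilde O\left(\sqrt{\frac{1+\beta\,\mathbb EF(\theta_0)+k\rho^3}{N}}\right).$$
The usual information-theoretic analysis charges $\rho$ for each step, where this bound charges $\rho^3$. It does not depend on the dimension, allows any batch size, and needs no smoothness, convexity or mixing. We prove a matching lower bound, up to logarithmic factors. We also give one bounded analytic loss on which the algorithm memorizes random labels at every positive step size, under light weight decay. Hence no temperature-only bound holds in discrete time.

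## 1 Introduction

Gradient descent with injected Gaussian noise is a basic model of stochastic training [18, 16]. It is also one of the few training methods whose generalization can be analyzed for non-convex objectives. The standard analysis adds up the information that each update can carry about the data [15, 12]. With step size $\eta$, inverse temperature $\beta$ and gradients bounded by $G$, an update carries $O(\eta\beta G^2)$ nats. The total grows with the training time $k\eta$, and at a fixed training time a smaller step does not reduce it.

Harel, Wolanowsky, Vardi, Srebro and Soudry [7] recently showed that this growth is absent in continuous time. They bound the generalization gap by roughly $\sqrt{\beta\,\mathbb EF(\theta_0)/N}$ at all times, with no dependence on the dimension or on mixing. The reason is a second law: the KL divergence from the Gibbs measure never increases along the diffusion.

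The discrete algorithm does not preserve the Gibbs measure, so the same argument does not apply to it. One can compare the algorithm with the diffusion [2, 11], but this requires smoothness and costs powers of the dimension. We therefore ask:

> *Does the temperature still control generalization at a positive step size? If not, how much does each step cost?*

The answer to the first question is no. For the second, we show that one step costs $\tilde\Theta(\rho^3)$ nats in the worst case, where $\rho=\eta(\beta G^2+\lambda)$. Up to a constant and logarithmic factors, the continuous-time guarantee thus survives for $\rho^{-3}$ steps. A constant generalization gap can first appear after about $N\rho^{-3}$ steps.

For the upper bound we do not compare the algorithm with the diffusion. We write an update as a gradient move followed by an exact Ornstein–Uhlenbeck (OU) step, and bound the powers of this transition operator in $L^2$ of the Gibbs measure. The leading discretization error cancels because the mean update is a gradient, and we prove this cancellation in a dimension-free form for Lipschitz objectives. For the lower bound, we use a periodic objective on which the algorithm drifts steadily in a direction determined by the data.

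### 1.1 Related Work

**Bounds that accumulate over steps.** Pensia, Jog and Loh [15] bound the mutual information by $O(k\eta\beta G^2)$. Mou, Wang, Zhai and Zheng [12] give a PAC-Bayes bound in which weight decay discounts old steps, with a complexity term of order $\beta G^2\min\{k\eta,1/\lambda\}$. For averages of per-example losses, they also give a stability bound of order $\sqrt{k\eta\beta G^2}/N$. Later works replace $G$ by data-dependent quantities [13, 9]. None of these bounds approaches that of [7] as $\eta\to0$.

**Bounds through mixing or discretization.** Time-uniform bounds are known for smooth dissipative objectives [16, 5, 6], with constants that can be exponential in $\beta$ or in the dimension $d$. Over a time $t$, the KL divergence between the algorithm and the diffusion is $O(\eta dt)$ for a Lipschitz gradient [2]. It is $O(\eta^2d^2t)$ for a Lipschitz Hessian and dissipative drift [11]. Our additional term is $\tilde O(\eta^2t)$ for fixed $\beta,G,\lambda$, with neither the dimension nor these assumptions.

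**Techniques.** Our cancellation lemma adapts the Gaussian commutator estimate of Ambrosio and Figalli [1], which builds on DiPerna and Lions [4]. We combine it with the exponential weights of Davies [3]. Our operator $K$ is a truncated OU version of the discrete Poisson corrector that Pedrotti and Whalley [14] use for strongly log-concave sampling. We pay for second derivatives with the decay of a first-order energy, as Jain and Zhang [8] do for diffusion samplers. The drift in the lower bound is a ratchet effect, which is well known in physics [17].

## 2 Preliminaries and Setup

We describe the learning problem, the algorithm and its reference measures, and then state the assumptions.

**Learning problem.** The sample $S=(z_1,\dots,z_N)$ is i.i.d., and $\mathrm{err}(\theta,z)\in[0,1]$ is the error of a parameter $\theta\in\mathbb R^d$. Let $R(\theta)$ and $R_S(\theta)$ be its population and sample averages. As in [7], training uses an objective $F_S$ that may differ from $R_S$. We allow any measurable dependence of $F_S$ on $S$. The quantity of interest is
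$$\mathrm{Gap}_k(S)=\mathbb E\left[R(\theta_k)-R_S(\theta_k)\mid S\right].$$

**Dynamics considered and its discretization.** Langevin dynamics with weight decay $\lambda>0$ is
$$d\theta=-(\nabla F_S(\theta)+\lambda\theta)\,dt+\sqrt{2/\beta}\,dB_t.$$
Its discretization with a gradient estimate $v_S$ is
$$\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,v_S(\theta_k,\zeta_k)+\sqrt{2\eta/\beta}\,\xi_k. \tag{1}$$
Here $\xi_k\sim\mathcal N(0,I_d)$, the $\zeta_k$ are identically distributed (for example, minibatches), and all these variables are independent. For fixed $S$, we write $P$ for the transition operator and $p_k$ for the law of $\theta_k$.

**Reference measures.** When $v_S=0$, the recursion preserves the Gaussian $\gamma$ below. We denote its Gibbs tilt by $\pi_S$:
$$\gamma=\mathcal N\left(0,\frac{I_d}{\beta\lambda(1-\eta\lambda/2)}\right),\qquad d\pi_S\propto e^{-\beta F_S}d\gamma .$$

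**Assumptions.** We use only the following two conditions.

**Assumption 2.1.** *$F_S$ is nonnegative and $G$-Lipschitz.*

**Assumption 2.2.** *$|v_S|\le G$, and $\mathbb E_\zeta v_S(\theta,\zeta)=\nabla F_S(\theta)$ for almost every $\theta$.*

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor. The tensor of $j$-th derivatives is $\nabla^j$. The letters $c,C$ denote positive absolute constants, $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Throughout, $\rho=\eta(\beta G^2+\lambda)$.

## 3 Main Results

Our first result is a second law for the discrete algorithm, with an explicit defect.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\rho\le1/2$. For an absolute constant $C$, put*
$$\Sigma_k=C\left(1+k\rho^3\log^4(1/\rho)\right).$$
*Then for every $k$ and every initial law $p_0$,*
$$\|P^k\|^2_{L^2(\pi_S)\to L^2(\pi_S)}\le e^{\Sigma_k},\qquad \mathrm{KL}(p_k\|\pi_S)\le \mathrm{KL}(p_0\|\pi_S)+\Sigma_k .$$
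*In particular, if $p_0=\gamma$, then*
$$\mathrm{KL}(p_k\|p_0)\le\beta\left(\mathbb EF_S(\theta_0)-\mathbb EF_S(\theta_k)\right)+\Sigma_k. \tag{2}$$

The proof is in Appendix A, and Section 4 outlines it. The first term of (2) is the continuous-time bound. The second is the price of discretization and gradient noise together. Since $\gamma$ does not depend on the data, we obtain the following bounds.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\theta_0\sim\gamma$ and $N\ge8$. With probability at least $1-\delta$ over $S$, for all $k$,*
$$|\mathrm{Gap}_k(S)|\le\sqrt{\frac{\beta\,\mathbb E_\gamma F_S+\Sigma_k+\log(2\sqrt N/\delta)}{2N}} .$$
*If also $F_S\le B$, then for each $k$, with probability at least $1-\delta$ over $S$ and the run,*
$$R(\theta_k)-R_S(\theta_k)\le\sqrt{\frac{\beta B+\Sigma_k+2\log(1/\delta)}{2N}} .$$

For averages of per-example losses, this complements the stability bound of [12]. With light weight decay, that bound becomes vacuous after about $N^2/\rho$ steps. Ours lasts for about $N/\rho^3$ steps, which is longer when $\rho\ll N^{-1/2}$. For general objectives, the horizon improves from $N/\rho$ to about $N/\rho^3$.

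The lower bounds use a problem with pure label noise. Let $z=(j,y)$, where $j$ is uniform on $\{1,\dots,d\}$, $d=50N^2$, and $y$ is an independent uniform sign. Let $\mathrm{err}(\theta,z)=\mathbf 1\{y\theta^{(j)}\le0\}$, where $\theta^{(j)}$ is the $j$-th coordinate. Every iterate has population error $1/2$ almost surely.

**Theorem 3.3.** *Let $N\ge2$ and $\rho_0=\eta\beta G^2$. Run (1) with exact gradients, $\lambda=1/(\eta k)$ and $\theta_0\sim\gamma$. The following statements hold on the event that the sampled indices are distinct, which has probability at least $0.99$.*

1. *If $\rho_0\le c$ and $k\ge C\rho_0^{-3}$, there is a $G$-Lipschitz objective with $0\le\beta F_S\le1$ such that*
$$\mathrm{Gap}_k(S)\ge c\min\left\{1,\sqrt{k\rho_0^3/N}\right\}.$$
2. *If $\rho_0\le c/N$ and $k\ge CN^3\rho_0^{-3}$, there is such an objective that is an average of per-example losses and has $\mathrm{Gap}_k(S)\ge0.49$.*
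3. *Let $\varphi(t)=\frac32+\sin t+\frac12\sin2t$ and $F_S(\theta)=\frac1N\sum_i\varphi(y_i\theta^{(j_i)})$. For every $\eta,\beta>0$, if $N\ge N_0(\eta,\beta)$ and $k\ge C(\eta,\beta)N^6$, then $\mathrm{Gap}_n(S)\ge0.49$ for all $n\ge k$.*

In the first two parts, $\rho_0\le\rho\le2\rho_0$. Part 1 shows that the term $k\rho^3/N$ in Corollary 3.2 is optimal in $k$, $\rho$ and $N$ jointly, up to logarithms. Part 2 shows that the exponent of $\rho$ remains optimal for averages of per-example losses, although it does not match the dependence on $N$. In Part 3 the diffusion has gap $\tilde O(\sqrt{(1+\beta)/N})$ at all times and for every $\lambda$, while the algorithm fits 99% of the random labels. The weight decay must be light in these examples, in view of [12].

## 4 Proof Sketch

We first reduce Theorem 3.1 to an operator norm. We then isolate the leading discretization error and explain why it cancels.

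**KL control via an operator norm.** By the variational formula for KL, an $L^2$ bound on $P^k$ gives the other claims (Lemma A.1). After rescaling, the potential $U$ is 1-Lipschitz and the step size is $h\asymp\rho$. Let $b=\nabla U$, and let $T_t=e^{tL}$ be the OU semigroup. The smoothed test functions $g=T_hP^kf$ evolve by
$$g^+=T_h\left(g-h\,b\cdot\nabla g+r\right).$$
The remainder $r$ is $h^2$ times derivatives of $g$, and it contains all the gradient noise.

In continuous time, $\frac12\|g\|^2$ would decrease at rate $\|\nabla g\|^2$. An error of size $h^{1+q}\|g\|\|\nabla g\|$ per step therefore allows growth by a factor $1+O(h^{1+2q})$. We need $q=1$.

### 4.1 Bounding the leading error

The difficulty is that $b$ may oscillate on the scale $\sqrt h$ of the noise. We apply an operator $I-LK$ to the increment $g^+-g$ before testing it against $g$. The main error then becomes a quadrature error for one scalar function,
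$$\Lambda(s)=\langle g,LT_s(b\cdot\nabla g)\rangle .$$
Smoothing estimates alone allow $\Lambda(s)$ to blow up as $s\to0$. Since $b$ is a gradient, however, the singular part of $\Lambda$ can be written as an expectation over an exchangeable Gaussian pair. The integrand nearly changes sign when the pair is exchanged. Thus $\Lambda$ stays bounded in terms of two derivatives of $g$ (Lemma A.4), and the quadrature error is $\tilde O(h)$ (Lemma A.5).

### 4.2 Achieving the cubic dependence

The OU step also dissipates $\|\nabla g\|^2$ at a rate given by $\|\nabla^2g\|^2$. Adding a small multiple of this energy absorbs the second derivatives. The combined energy grows by a factor of at most $1+\tilde O(h^3)$ per step.

For the lower bound, we measure distance in units of the noise. The gradient move then has size $\varepsilon\asymp\sqrt\rho$. On the periodic function $\varphi$, the mean displacement per step is a positive multiple of $\varepsilon^3$ (Lemma B.1). After $k$ steps, a displacement $k\varepsilon^3$ competes with noise of size $\sqrt k$. Their squared ratio is of order $k\rho^3$.

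## 5 Conclusion

A positive step size adds $\tilde\Theta(k\rho^3)$, in the worst case, to the complexity term in the continuous-time generalization bound for Langevin dynamics. This holds in every dimension for Lipschitz objectives. The logarithmic factors and the optimal dependence on $N$ for averages of per-example losses remain open. It would also be useful to treat varying step sizes, and to find the dimension-free rate for smooth objectives with exact gradients.

## A Proof of Theorem 3.1

We fix $S$ and drop it from the notation until Section A.6.

### A.1 Bounding the KL divergence by an operator norm

**Lemma A.1.** *If a Markov operator $Q$ has norm at most $M$ on $L^2(\pi)$, then $\mathrm{KL}(pQ\|\pi)\le\mathrm{KL}(p\|\pi)+2\log M$ for every law $p$.*

*Proof.* We use the Donsker–Varadhan formula
$$\mathrm{KL}(p\|\pi)=\sup_f\left\{\mathbb E_pf-\log\mathbb E_\pi e^f\right\},$$
where the supremum is over bounded $f$. Jensen's inequality gives $e^{Qf}\le(Qe^{f/2})^2$, so $\mathbb E_\pi e^{Qf}\le M^2\,\mathbb E_\pi e^f$. Hence
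$$\mathbb E_{pQ}f=\mathbb E_pQf\le\mathrm{KL}(p\|\pi)+2\log M+\log\mathbb E_\pi e^f .$$
Taking the supremum over $f$ proves the claim. ∎

### A.2 Considering a rescaled process

Put $x=\kappa\theta$ with $\kappa^2=\beta\rho/\eta\ge\beta^2G^2$. Then $U(x)=\beta F(x/\kappa)$ is 1-Lipschitz. Write $b=\nabla U$ and set
$$a=1-\eta\lambda\in[\tfrac12,1),\qquad \alpha=\frac{1-a^2}{2\rho}\le1,\qquad h=\frac{\log(1/a)}{\alpha}\in[\rho,2\rho].$$
In these coordinates $\gamma=\mathcal N(0,I_d/\alpha)$. Its OU semigroup and generator are
$$T_tf(x)=\mathbb Ef\left(e^{-\alpha t}x+\sqrt{(1-e^{-2\alpha t})/\alpha}\;\xi\right),\qquad L=\Delta-\alpha x\cdot\nabla .$$
They satisfy $\nabla T_t=e^{-\alpha t}T_t\nabla$. We abbreviate $T=T_h$.

Update (1) becomes $x^+=a(x-h\tilde v)+\sqrt{2\rho}\,\xi$, where $\tilde v=\frac{\rho}{ah}\cdot\frac{\beta v}{\kappa}$. With $y=\log(1/a)\le\min\{h,\log2\}$, we have $\frac{\rho}{ah}=\frac{\sinh y}{y}\in[1,1+y]$. Therefore
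$$Pf(x)=\mathbb E\,(Tf)(x-h\tilde v),\qquad|\tilde v|\le2,\qquad|\mathbb E\tilde v-b|\le h\ \text{ a.e.} \tag{3}$$

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(e^{-U}\gamma)$, and $\|\cdot\|_\gamma$ refers to $L^2(\gamma)$. The operator $L_U=L-b\cdot\nabla$ satisfies
$$\langle f,L_Ug\rangle=-\langle\nabla f,\nabla g\rangle. \tag{4}$$
We write $C_b^\infty$ for the bounded smooth functions with bounded derivatives of all orders. If $f$ is bounded and measurable and $t>0$, then $T_tf\in C_b^\infty$.

### A.3 Analyzing the noising step in weighted norms

The OU semigroup does not preserve $e^{-U}\gamma$. The next two lemmas show that it still smooths in this norm, with no dependence on $d$.

**Lemma A.2.** *Let $W$ be $M$-Lipschitz, and put $\|f\|_W^2=\int|f|^2e^{-W}d\gamma$. For scalar or tensor valued $f$, and $t,R>0$,*
$$\sum_{j\ge0}\frac{(3t/2)^j}{j!}\|\nabla^jT_tf\|_W^2\le e^{2M^2t}\|f\|_W^2, \tag{5}$$
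$$\Big\|\sup_{|z|\le R}|T_tf(\cdot+z)|\Big\|_W\le e^{M^2t+R^2/(3t)}\|f\|_W. \tag{6}$$

*Proof.* First take $f\in C_c^\infty$, and let $e_j(t)=\|\nabla^jT_tf\|_W^2$. We have $\partial_t\nabla^jT_tf=(L-j\alpha)\nabla^jT_tf$. Integration by parts gives
$$e_j'\le-2e_{j+1}+2M\sqrt{e_je_{j+1}}\le-\tfrac32e_{j+1}+2M^2e_j .$$
Differentiate a partial sum of (5). The derivatives of the coefficients cancel against the terms $-\frac32e_{j+1}$, so the derivative is at most $2M^2$ times the partial sum. Grönwall's inequality proves (5), and density extends it to all $f$.

By Hölder's inequality, $\|f\|_W<\infty$ implies $f\in L^{3/2}(\gamma)$, so $T_tf$ is entire. Its Taylor series and Cauchy–Schwarz give
$$|T_tf(x+z)|^2\le e^{2|z|^2/(3t)}\sum_{j\ge0}\frac{(3t/2)^j}{j!}|\nabla^jT_tf(x)|^2 .$$
Now (6) follows from (5). ∎

**Lemma A.3.** *For $0<t\le4$ and $j\ge1$,*
$$\|Lg\|\lesssim\|\nabla g\|+\|\nabla^2g\|,\qquad \|T_tf\|+\sqrt t\,\|\nabla T_tf\|\lesssim\|f\|,\qquad\|L^jT_tf\|\le(Cj/t)^j\|f\| .$$

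*Proof.* Let $\mathrm{div}_\gamma u=\mathrm{div}\,u-\alpha x\cdot u$. Gaussian integration by parts gives the standard identity
$$\|\mathrm{div}_\gamma u\|_\gamma^2=\alpha\|u\|_\gamma^2+\sum_{i,j}\int\partial_iu_j\,\partial_ju_i\,d\gamma\le\|u\|_\gamma^2+\|\nabla u\|_\gamma^2. \tag{7}$$
Apply it to $\hat u=e^{-U/2}\nabla g$. Since $e^{-U/2}Lg=\mathrm{div}_\gamma\hat u+\frac12b\cdot\hat u$ and $|b|\le1$, the first claim follows.

The second claim is contained in (5) with $W=U$. The first claim and (5) also give $\|LT_tf\|\lesssim\|f\|/t$. The last claim follows from $L^jT_t=(LT_{t/j})^j$. ∎

### A.4 Bounding the leading error term

For $g\in C_b^\infty$, define
$$\Lambda(s)=\langle g,LT_s(b\cdot\nabla g)\rangle,\qquad\mathcal B=(\|g\|+\|\nabla g\|)(\|\nabla g\|+\|\nabla^2g\|).$$
The following lemma is the main cancellation.

**Lemma A.4.** *For $0<s\le4$, we have $|\Lambda(s)|\lesssim\mathcal B$.*

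*Proof.* We may assume that $b\in C_b^\infty$. Indeed, mollifications of $U$ are 1-Lipschitz and converge uniformly, and their gradients converge almost everywhere. So both sides converge for each fixed $s>0$.

**Isolating the singular part.** Let $u=\nabla g$. By (4),
$$\Lambda(s)=\langle L_Ug,T_s(b\cdot u)\rangle+e^{-\alpha s}\langle gb,T_s\nabla(b\cdot u)\rangle .$$
The first term is $O(\mathcal B)$ by Lemma A.3. Since $b$ is a gradient, $\partial_ib=\nabla b_i$, and so
$$\partial_i(b\cdot u)=b\cdot\partial_iu-b_iLg+\mathrm{div}_\gamma(b_iu).$$
The first two summands contribute $O(\|g\|(\|\nabla u\|+\|Lg\|))=O(\mathcal B)$. It remains to bound
$$I=\sum_i\langle gb_i,T_s\mathrm{div}_\gamma(b_iu)\rangle=-\sum_i\int b_i\,u\cdot\nabla T_s(e^{-U}gb_i)\,d\gamma .$$

Let $q=e^{-\alpha s}\asymp1$ and $\sigma^2=(1-q^2)/\alpha\asymp s$. Take independent $X\sim\gamma$ and $\xi\sim\mathcal N(0,I_d)$, and put $Y=qX+\sigma\xi$. Define
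$$\hat g=e^{-U/2}g,\qquad\hat u=e^{-U/2}u,\qquad D=\tfrac12(U(X)-U(Y)).$$
Since $\nabla T_sf(X)=\frac q\sigma\mathbb E[f(Y)\xi\mid X]$, we have
$$I=-\frac q\sigma\,\mathbb E\left[(b(X)\cdot b(Y))\;e^D\,\hat g(Y)\;\hat u(X)\cdot\xi\right]. \tag{8}$$
It suffices to show that this expectation is $O(\sqrt s\,\mathcal B)$.

**Removing the weight.** Let $M=2/\sqrt s\ge1$, and let $n(X)$ be a unit vector parallel to $\hat u(X)$. Then
$$|e^D-1|\le\frac{e^{MD}+e^{-MD}}M,\qquad|\hat u\cdot\xi|\le|\hat u|\left(e^{n\cdot\xi}+e^{-n\cdot\xi}\right).$$
Put $f_\pm=e^{\mp MU/2}|\hat g|$. Shifting the Gaussian $\xi$ gives
$$\mathbb E\left[e^{\pm MD}|\hat g(Y)|\,e^{n\cdot\xi}\mid X\right]=e^{1/2}\,e^{\pm MU(X)/2}\,(T_sf_\pm)(X+\sigma n/q).$$
Apply (6) with $W=\mp MU$ and $R=\sigma/q$. Since $M^2s=4$ and $R^2\lesssim s$, the right side has $L^2(\gamma)$ norm $O(\|\hat g\|_\gamma)$. The same holds with $-n$ in place of $n$. By Cauchy–Schwarz, replacing $e^D$ by $1$ changes the expectation in (8) by $O(\sqrt s\,\|g\|\|u\|)$. Call the resulting expectation $I_0$.

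**Exchanging the two points.** Consider the rotation
$$X_\vartheta=X\cos\vartheta+\alpha^{-1/2}\xi\sin\vartheta,\qquad\xi_\vartheta=\xi\cos\vartheta-\alpha^{1/2}X\sin\vartheta .$$
Each pair $(X_\vartheta,\xi_\vartheta)$ has the law of $(X,\xi)$. For $\omega=\arccos q$, we have $X_\omega=Y$ and $\omega\le2\sin\omega\lesssim\sqrt{\alpha s}$.

The map $(X,\xi)\mapsto(Y,-\xi_\omega)$ preserves the joint law and exchanges $X$ and $Y$. Averaging $I_0$ with its image under this map gives
$$2I_0=\mathbb E\Big[(b(X)\cdot b(Y))\Big\{(\hat g(Y)-\hat g(X))\,\hat u(X)\cdot\xi+\hat g(X)\big(\hat u(X)\cdot\xi-\hat u(Y)\cdot\xi_\omega\big)\Big\}\Big].$$
Both differences are integrals over $[0,\omega]$ of the derivatives
$$\frac d{d\vartheta}\hat g(X_\vartheta)=\alpha^{-1/2}\,\nabla\hat g\cdot\xi_\vartheta,$$
$$\frac d{d\vartheta}\big(\hat u(X_\vartheta)\cdot\xi_\vartheta\big)=\alpha^{-1/2}\left(\xi_\vartheta^\top\nabla\hat u\,\xi_\vartheta-\mathrm{div}\,\hat u+\mathrm{div}_\gamma\hat u\right),$$
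with all functions evaluated at $X_\vartheta$. For any matrix $A$, $\mathrm{Var}(\xi^\top A\xi)\le2|A|^2$. Together with (7), this bounds the $L^2$ norms of the two differences by $C\sqrt s\,\|\nabla\hat g\|_\gamma$ and $C\sqrt s\,(\|\hat u\|_\gamma+\|\nabla\hat u\|_\gamma)$, respectively.

Finally, $|b(X)\cdot b(Y)|\le1$ and $\mathbb E(\hat u(X)\cdot\xi)^2=\|u\|^2$. We also have $\|\nabla\hat g\|_\gamma\le\|\nabla g\|+\|g\|$ and $\|\nabla\hat u\|_\gamma\le\|\nabla u\|+\|u\|$. Cauchy–Schwarz gives $|I_0|\lesssim\sqrt s\,\mathcal B$. ∎

Until Section A.6, assume $h\le h_0$ for a small absolute constant $h_0$. Put $\ell=\log(1/h)$, $J=\lceil1/h\rceil$ and $\tau=Jh$, so that $1\le\tau\le\tau+h\le2$.

**Lemma A.5.** *We have*
$$\Big|\int_0^{\tau+h}\Lambda(s)\,ds-h\sum_{j=1}^J\Lambda(jh)\Big|\lesssim h\ell^2\mathcal B .$$

*Proof.* Fix $s\in[h,2]$. Lemma A.3 gives $|\Lambda^{(j)}(t)|\le(C(j+1)/t)^{j+1}\mathcal B$ for $t\le4$. For a small absolute $c$, the Taylor polynomial $p$ of $\Lambda$ at $s$ of degree $m$ therefore satisfies
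$$|p(t)-\Lambda(t)|\lesssim2^{-m}\mathcal B/s\qquad\text{for }|t-s|\le cs .$$
Take $m=\lceil\log_2(1/h)\rceil$. Lemma A.4 then gives $|p|\lesssim\mathcal B$ on this interval.

Bernstein's inequality states that a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ has derivative at most $m$ in absolute value at $0$. Hence $|\Lambda'(s)|=|p'(s)|\lesssim\ell\mathcal B/s$. The quantity in the lemma is at most
$$\int_0^h|\Lambda|+h\int_h^{\tau+h}|\Lambda'|\lesssim h\ell^2\mathcal B .$$
∎

### A.5 Bounding the energy change in each step

Define
$$E_1(g)=\|\nabla g\|^2,\qquad E_2(g)=\sum_{j\ge2}\frac{h^{j-2}}{(j-1)!}\|\nabla^jg\|^2,\qquad[g]^2=E_1(g)+hE_2(g).$$
The quantity $[\,\cdot\,]$ is a Hilbert seminorm, and $\|\nabla^2g\|^2\le E_2(g)$. Applying (5) to $\nabla g$ gives
$$[Tg]^2+\tfrac h2E_2(Tg)\le e^{2h}E_1(g). \tag{9}$$
We also have
$$[T^mf]\lesssim(mh)^{-1/2}\|f\|\qquad\text{for }1\le m\le1/h. \tag{10}$$
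For $m=1$ this follows from (5) and $j\le(3/2)^j$. For $m\ge2$ it follows from (9) and Lemma A.3.

Now let $f$ be bounded and measurable, and put
$$g=Tf,\qquad w=Pf-g,\qquad g^+=TPf=Tg+Tw .$$
Below, $E_1$, $E_2$ and $E=E_1+E_2$ are evaluated at $g$ unless stated otherwise.

Write $w=-h\,b\cdot\nabla g+r$. By (3) and the Taylor series of $g$,
$$|r|\le h^2|\nabla g|+\sum_{j\ge2}\frac{(2h)^j}{j!}|\nabla^jg| .$$
Since $\sum_{j\ge2}4^jh^{j+2}/(j\cdot j!)\lesssim h^4$, Cauchy–Schwarz gives
$$\|r\|\lesssim h^2\sqrt E,\qquad\|w\|\lesssim h\sqrt{E_1}+h^2\sqrt{E_2}\lesssim h[g]. \tag{11}$$

The first energy estimate controls the higher derivatives.

**Lemma A.6.** *For an absolute constant $C_1\ge1$,*
$$[g^+]^2-[g]^2\le C_1hE_1-\tfrac h2E_2 .$$

*Proof.* Expand $[Tg+Tw]^2$. By (4) and Lemma A.3, the cross term with first derivatives satisfies
$$|\langle\nabla Tg,\nabla Tw\rangle|=|\langle L_UTg,Tw\rangle|\lesssim\left(\sqrt{E_1}+\sqrt{E_2(Tg)}\right)\|w\| .$$
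By (10), the remaining cross terms sum to at most $2\sqrt{hE_2(Tg)}\,[Tw]\lesssim\sqrt{E_2(Tg)}\,\|w\|$, and $[Tw]^2\lesssim\|w\|^2/h$. The term $\frac h2E_2(Tg)$ in (9) absorbs these through Young's inequality. Thus
$$[g^+]^2\le(1+Ch)E_1+C\|w\|^2/h\le(1+Ch)E_1+Ch^3E_2 .$$
Subtract $[g]^2=E_1+hE_2$ and take $h_0$ small. ∎

For the second estimate, define the corrector and the corrected energy
$$K=\sum_{j=0}^{J-1}\int_{jh}^{(j+1)h}(T_{jh}-T_s)\,ds,\qquad H_0(g)=\tfrac12\|g\|^2-\langle g,b\cdot\nabla Kg\rangle .$$
By Lemma A.3, the operator $e^{-\alpha s}T_s$ has norm $O(1)$, and its derivative in $s$ has norm $O(1/s)$. Hence, for $\phi\in C_b^\infty$,
$$\|\nabla K\phi\|\lesssim h\Big(1+\sum_{j=1}^{J-1}\frac1j\Big)\|\nabla\phi\|\lesssim h\ell\,\|\nabla\phi\|. \tag{12}$$

**Lemma A.7.** *We have*
$$H_0(g^+)-H_0(g)\le-hE_1+Ch^2\ell^2\|g\|\sqrt E+Ch^{3/2}\ell E .$$

*Proof.* Let $\phi=g^+-g=\int_0^hT_tLg\,dt+Tw$. Lemma A.3 and (11) give
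$$\|\phi\|\lesssim h\sqrt E,\qquad\|\nabla\phi\|\lesssim\sqrt{hE},\qquad\|\nabla g^+\|\lesssim\sqrt E .$$
Put $\mathcal W=I-LK$. By (4), $\langle g,LK\phi\rangle=-\langle\nabla g,\nabla K\phi\rangle+\langle g,b\cdot\nabla K\phi\rangle$. Expanding $H_0$ therefore gives
$$H_0(g^+)-H_0(g)=\langle g,\mathcal W\phi\rangle+\tfrac12\|\phi\|^2-\langle\nabla g,\nabla K\phi\rangle-\langle\phi,b\cdot\nabla Kg^+\rangle .$$
The last three terms are $O(h^{3/2}\ell E)$ by (12).

It remains to evaluate the first term. Since $L\int_0^\tau T_s\,ds=T_\tau-I$, we have $\mathcal W=T_\tau-hL\sum_{j=0}^{J-1}T_{jh}$. Consequently
$$\mathcal W(T-I)=hL+\int_0^h(h-t)L^2T_{\tau+t}\,dt,\qquad\mathcal WT=T_{\tau+h}-h\sum_{j=1}^JLT_{jh}. \tag{13}$$
We apply these identities to the three parts of $\phi=(T-I)g-hT(b\cdot\nabla g)+Tr$.

Since $\tau\ge1$, the first identity and Lemma A.3 give
$$\langle g,\mathcal W(T-I)g\rangle=h\langle g,Lg\rangle+O(h^2\|g\|\sqrt E).$$
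The second identity and Lemma A.5 give
$$\langle g,\mathcal WT(b\cdot\nabla g)\rangle=\langle g,b\cdot\nabla g\rangle+\int_0^{\tau+h}\Lambda-h\sum_{j=1}^J\Lambda(jh)=\langle g,b\cdot\nabla g\rangle+O(h\ell^2\mathcal B).$$
The second identity also shows that $\mathcal WT$ has norm $O(\ell)$. By (11),
$$|\langle g,\mathcal WTr\rangle|\lesssim h^2\ell\,\|g\|\sqrt E .$$
The main terms combine to $h\langle g,L_Ug\rangle=-hE_1$. The claim follows because $\mathcal B\lesssim\|g\|\sqrt E+E$ and $h^2\ell^2\lesssim h^{3/2}\ell$. ∎

### A.6 Proving Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* If $h>h_0$, then (3) and (6) give $\|P\|\le e^3$. This suffices, because $\rho\in[h_0/2,1/2]$ in that case. Assume therefore that $h\le h_0$.

Let $f$ be bounded with $\|f\|=1$. Put $g_n=TP^nf$ and $w_n=P^{n+1}f-g_n$.

**Growth per step.** Let $\epsilon=1/(2C_1)$ and $H(g)=H_0(g)+\epsilon[g]^2$. By (12), $H(g)\asymp\|g\|^2+[g]^2$ when $h_0$ is small. Adding Lemma A.7 and $\epsilon$ times Lemma A.6 gives, again for small $h_0$,
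$$H(g_{n+1})-H(g_n)\le-\tfrac\epsilon4hE(g_n)+Ch^2\ell^2\|g_n\|\sqrt{E(g_n)}\le Ch^3\ell^4\|g_n\|^2 .$$
Hence
$$H(g_{n+1})\le(1+Ch^3\ell^4)H(g_n). \tag{14}$$

**Initial steps.** The value $H(g_0)$ can be of order $1/h$, so we treat a short initial period separately. We have $g_n=T^{n+1}f+\sum_{j<n}T^{n-j}w_j$. For $(n+1)h\le1$, (10) and (11) give an absolute $C_2\ge1$ such that
$$[g_n]\le\frac{C_2}{\sqrt{(n+1)h}}+C_2\sum_{j<n}\frac{h\,[g_j]}{\sqrt{(n-j)h}} .$$
Note that $\sum_{j<n}((n-j)(j+1))^{-1/2}\le4$. Induction then gives $[g_n]\le2C_2((n+1)h)^{-1/2}$ as long as $(n+1)h\le t_0:=(8C_2)^{-2}$. In this range we also have $\|g_n\|\lesssim1+h\sum_{j<n}[g_j]\lesssim1$. Take $h_0\le t_0/2$. At $n_0=\lfloor t_0/h\rfloor-1$ we obtain $H(g_{n_0})\lesssim1$.

Use these bounds up to $n_0$ and (14) afterwards. For every $n$,
$$\|P^{n+1}f\|\le\|g_n\|+Ch[g_n]\le C\exp(Cnh^3\ell^4).$$
Since $\rho\le h\le2\rho$ and bounded functions are dense, this is the stated operator bound. Lemma A.1 gives the KL bound. Finally, (2) follows from the identity
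$$\mathrm{KL}(p\|\pi)=\mathrm{KL}(p\|\gamma)+\beta\,\mathbb E_pF+\log\mathbb E_\gamma e^{-\beta F}.$$
∎

*Proof of Corollary 3.2.* The PAC-Bayes theorem of [10], combined with Pinsker's inequality, states the following for $N\ge8$ and a data-independent $\gamma$. With probability at least $1-\delta$, every law $p$ satisfies
$$2N\big(\mathbb E_p[R-R_S]\big)^2\le\mathrm{KL}(p\|\gamma)+\log(2\sqrt N/\delta).$$
The first claim follows from (2) and $F_S\ge0$.

For the second claim, let $A_S=\{R-R_S>t\}$ and $Z=\mathbb E_\gamma e^{-\beta F_S}$. We have $\|d\gamma/d\pi_S\|^2_{L^2(\pi_S)}\le Ze^{\beta B}$ and $\pi_S(A_S)\le\gamma(A_S)/Z$. Cauchy–Schwarz and the operator bound give
$$p_k(A_S)\le e^{(\beta B+\Sigma_k)/2}\sqrt{\gamma(A_S)} .$$
By Jensen's and Hoeffding's inequalities, $\mathbb E_S\sqrt{\gamma(A_S)}\le e^{-Nt^2}$. Solving for $t$ completes the proof. ∎

## B Proof of Theorem 3.3

### B.1 Calculating the drift on a periodic objective

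Recall that $\varphi(t)=\frac32+\sin t+\frac12\sin2t$, so $0\le\varphi\le3$ and $|\varphi'|\le2$.

**Lemma B.1.** *For each $\sigma>0$ there are $\varepsilon_0,C_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $k\ge C_0\varepsilon^{-6}$ and $a=1-1/k$. Consider*
$$Y_{n+1}=aY_n-\varepsilon\varphi'(Y_n)+\sigma\xi_n,\qquad Y_0\sim\mathcal N\big(0,\sigma^2/(1-a^2)\big).$$
*Then for all $n\ge k$,*
$$\big(\mathbb E(Y_n-m_n)^2\big)^{1/2}\le\frac{m_n}{10},\qquad\text{where }m_n=\frac{k\varepsilon^3(1-a^n)}{8\cosh(\sigma^2/2)} .$$

*Proof.* Constants in this proof may depend on $\sigma$.

**Constructing a coordinate with constant drift.** Let $V=-\varphi'=-\cos y-\cos2y$. Let $\mathcal A$ be convolution with $\mathcal N(0,\sigma^2)$. It multiplies frequency $j$ by $q^{j^2}$, where $q=e^{-\sigma^2/2}$. On trigonometric polynomials of mean zero, put $\mathcal R=\mathcal A(I-\mathcal A)^{-1}$, with multipliers $r_j=q^{j^2}/(1-q^{j^2})$. A bar denotes the mean over a period.

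Define
$$\chi_1=(I-\mathcal A)^{-1}V,\qquad\chi_2=(I-\mathcal A)^{-1}(V\,\mathcal RV'),$$
$$Q=V(\mathcal A\chi_2)'+\tfrac12V^2\,\mathcal RV'',\qquad\chi_3=(I-\mathcal A)^{-1}(Q-\overline Q).$$
The function $V\,\mathcal RV'$ is odd, so it has mean zero and $\chi_2$ is well defined. Let $\Phi(y)=y+\varepsilon\chi_1+\varepsilon^2\chi_2+\varepsilon^3\chi_3$. Taylor's formula gives, uniformly in $y$,
$$(\mathcal A\Phi)(y+\varepsilon V(y))-\Phi(y)=\overline Q\,\varepsilon^3+O(\varepsilon^4). \tag{15}$$

We have $\mathcal RV'=r_1\sin y+2r_2\sin2y$. Integrating by parts and using the symmetry of $\mathcal R$,
$$\overline Q=-\overline{V(\mathcal RV')^2}+\tfrac12\overline{V^2\,\mathcal RV''}=\Big(r_1r_2-\frac{r_1^2}4\Big)+\Big(\frac{r_1}4+\frac{r_2}2\Big)=\frac q{4(1+q^2)}=\frac1{8\cosh(\sigma^2/2)} .$$

**Adding the weight decay.** Let $Z_n=\Phi(Y_n)$. We have $Z_n=Y_n+O(\varepsilon)$, and both $\Phi'$ and $(\mathcal A\Phi)'$ equal $1+O(\varepsilon)$. By (15),
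$$Z_{n+1}=aZ_n+\overline Q\varepsilon^3+e_n+M_n,\qquad|e_n|\lesssim\varepsilon^4+\frac{\varepsilon(1+|Z_n|)}k ,$$
where the $M_n$ are martingale differences with variance $O(1)$. Also $m_0=0$ and $m_{n+1}=am_n+\overline Q\varepsilon^3$.

Let $\Delta_n=\max_{j\le n}(\mathbb E(Z_j-m_j)^2)^{1/2}$. Unrolling the recursion and using $\sum_{j\ge0}a^j=k$ gives
$$\Delta_n\lesssim\sqrt k+k\varepsilon^4+\varepsilon\,(1+k\varepsilon^3+\Delta_n).$$
For small $\varepsilon_0$, it follows that $\Delta_n\lesssim\sqrt k+k\varepsilon^4$ for all $n$. For $n\ge k$ we have $m_n\ge\overline Qk\varepsilon^3/2$. Taking $\varepsilon_0$ small and $C_0$ large proves the lemma. ∎

### B.2 Proving Theorem 3.3

*Proof.* Two sampled indices coincide with probability at most $\binom N2/d\le0.01$. Assume that they are all distinct. Put $s=\sqrt{2\eta/\beta}$ and $a=1-\eta\lambda=1-1/k$, so that $\gamma=\mathcal N(0,s^2I_d/(1-a^2))$.

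**Part 1.** Let $\mathbf e_j$ be the standard basis vectors, and define
$$w_S=\frac1{\sqrt N}\sum_iy_i\mathbf e_{j_i},\qquad F_S(\theta)=\frac{Gs}2\,\varphi\Big(\frac{w_S\cdot\theta}s\Big).$$
Since $w_S$ is a unit vector, $F_S$ is $G$-Lipschitz. Also $0\le\beta F_S\le3\sqrt{\rho_0/2}\le1$.

The process $Y_n=w_S\cdot\theta_n/s$ follows Lemma B.1 with $\sigma=1$ and $\varepsilon=\sqrt{\rho_0/8}$. The component of $\theta_n$ orthogonal to $w_S$ is an independent stationary Gaussian process. Each training margin therefore has the form
$$y_i\theta_k^{(j_i)}/s=Y_k/\sqrt N+\nu\,\Xi_i,\qquad\nu^2=\frac{1-1/N}{1-a^2}\le k ,$$
where $\Xi_i$ is standard normal and independent of $Y_k$.

Let $\psi$ be the standard normal distribution function minus $1/2$, and put $t=m_k/(\nu\sqrt N)$. Then $t\gtrsim\sqrt{k\rho_0^3/N}$ and $\mathrm{Gap}_k(S)=\mathbb E\,\psi(tY_k/m_k)$. The function $\psi$ is odd and increasing, and it is concave on $[0,\infty)$. Hence $\psi(tx)\ge\psi(t)(1-2|x-1|)$ for all real $x$. Lemma B.1 now gives
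$$\mathrm{Gap}_k(S)\ge0.8\,\psi(t)\gtrsim\min\{1,t\}.$$

**Part 2.** Take
$$F_S(\theta)=\frac1N\sum_i\frac{\sqrt N\,Gs}2\,\varphi\big(y_i\theta^{(j_i)}/s\big).$$
Since the indices are distinct, $F_S$ is $G$-Lipschitz. Also $0\le\beta F_S\le3\sqrt{N\rho_0/2}\le1$. Each margin $y_i\theta_n^{(j_i)}/s$ follows Lemma B.1 with $\sigma=1$ and $\varepsilon=\sqrt{\rho_0/(8N)}$. By Chebyshev's inequality, it is nonpositive at time $k$ with probability at most $0.01$. The expected training error is thus at most $0.01$, while the population error is $1/2$.

**Part 3.** Each margin $y_i\theta_n^{(j_i)}$ follows Lemma B.1 with $\sigma=s$ and $\varepsilon=\eta/N$. The hypotheses hold when $N\ge\eta/\varepsilon_0$ and $k\ge C_0(N/\eta)^6$. The argument of Part 2 then applies at every $n\ge k$. ∎
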